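\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ic}{I_{\chi^2}}
\newcommand{\Cc}{C_{\chi^2}}
\newcommand{\vol}{\operatorname{vol}}

\title{The $\chi^2$ Capacity of Smooth Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data owner who adds Gaussian noise to a representation can certify its demographic parity with an error controlled by the $\chi^2$ mutual information between features and representations. Gitiaux and Rangwala state that this information is at most $e^{R^2}$, where $R$ is the ratio of the encoder's amplitude to the noise level, but their argument supports only the exponent $4R^2$. This paper determines the largest value of one plus the $\chi^2$ information, up to absolute constant factors, for every $R$ and every dimension $d$. The main tool is an inequality whose extremal inputs are Gaussian. The bound $e^{R^2}$ turns out to be true. As $d\to\infty$, it is asymptotically attained if and only if $R^4/d\to0$. For an arbitrary bounded encoder, we show that the worst-case $\chi^2$ information lies, on a logarithmic scale, between the Shannon capacities at noise variances $\sigma^2$ and $\sigma^2/2$, and that neither variance can be improved. It follows that the $\chi^2$ analysis of the plug-in certificate is tight as a dimension-free statement, but exponentially loose when $R^2$ is proportional to $d$.
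\end{abstract}

\section{Introduction}

A \textbf{data controller} who releases a representation of her data has no say in which classifiers a \textbf{data processor} later trains on it. A fairness guarantee must therefore cover all classifiers, and it must be estimated from a finite sample. Gitiaux and Rangwala \cite{GR} bound the error of such a certificate by a multiple of $\sqrt{\Ic/n}$, where $\Ic$ is the $\chi^2$ mutual information between features and representations. To control $\Ic$ without knowing the data distribution, they follow the encoder $t$ by an additive white Gaussian noise (AWGN) channel of variance $\sigma^2$. Their Theorem 3.1 states that
\begin{equation}\label{eq:claim}
\Ic\le e^{R^2},\qquad R=\|t\|_\infty/\sigma,
\end{equation}
for all data distributions and in all dimensions.

The proof in \cite{GR} does not reach \eqref{eq:claim}. It uses convexity, which gives
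\[
1+\Ic\le E\exp\big(\|t(X)-t(X')\|^2/\sigma^2\big)
\]
for independent features $X,X'$. On two equally likely antipodal codes, the right-hand side equals $(1+e^{4R^2})/2$. Since the number of samples that the certificate calls for is proportional to $\Ic$, the exponent matters. \emph{We ask how large the $\chi^2$ information of an AWGN channel can actually be.}

Our main result answers this question in every dimension. Let $C(d,R)$ be the supremum of $\Ic$ over all encoders into $\R^d$ with $\|t\|_\infty\le R\sigma$ and all data distributions. Then, up to absolute constant factors,
\[
1+C(d,R)\asymp\Big(\sqrt\lambda+\frac1{\sqrt d}\Big)\,e^{\lambda R^2}\Big(\frac{1+2\lambda}{\lambda(4-\lambda)}\Big)^{d/2},
\qquad\text{where}\quad
\frac{R^2}{d}=\frac{(1-\lambda)(2+\lambda)}{\lambda(4-\lambda)(1+2\lambda)}
\]
and $0<\lambda<1$. The upper bound comes from a weighted form of the $\chi^2$ information that Gaussian inputs maximize. The lower bound comes from conditioning those inputs on a spherical shell. One endpoint of the weighted inequality proves \eqref{eq:claim}, and the lower bound shows exactly when \eqref{eq:claim} can be improved.

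We then turn to encoders with an arbitrary bounded range. Section 2.4 of \cite{GR} shows that Shannon information cannot replace $\chi^2$ information in general. For worst-case guarantees over an AWGN channel it can, at the price of a factor $2$ in the noise variance, and this factor is optimal.

\textbf{Related work.} Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP} identify $\Ic/n$ as the expected $\chi^2$ error of a smoothed empirical measure. Their convexity argument gives $\exp(D^2/\sigma^2)$ for inputs of diameter $D$, hence $e^{4R^2}$ on a ball. This is the best previously proved dimension-free exponent that we know of. Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} find the subgaussian threshold for $\Ic$ to be finite in a fixed dimension. Han and Niles-Weed \cite{HN} use the $\chi^2$ capacity to study permutation mixtures and bound it for the scalar Gaussian family. Another standard bound on $1+\Ic$ is the integral of the largest channel density, whose geometry is studied in \cite{Mou}. On a ball of fixed radius it grows like $e^{R\sqrt d}$, and at small noise it loses a factor $2^{d/2}$. To our knowledge, even the exponential growth rate of $C(d,R)$ for $R^2$ proportional to $d$ was not known.

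The Shannon capacity of the amplitude-constrained channel is well studied (e.g.\ \cite{TKB,DAPS}). Sibson's information of order two, which appears in soft covering \cite{YC}, differs from $\Ic$ because it optimizes the reference output law. Shannon and Sibson capacities both equal an information radius, by a minimax theorem \cite{Csi}. The proof of Theorem \ref{th:cert}(c) shows that the corresponding identity fails for $\Ic$. On the statistical side, \cite{FARE} certify encoders with finitely many outputs, and \cite{HB} give distribution-free confidence bounds for smoothed total variation.

Our tools are classical. Lemma \ref{lem:schur} is a form of Schur's test. Theorem \ref{th:shannon} combines the Blahut--Arimoto update \cite{Ari,Bla} with Borell's reverse hypercontractivity \cite{Bor}, which \cite{LvHV} used to prove coding converses.

\section{Information in Smooth Representations}

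\subsection{Background}

An encoder $t:\mathcal X\to\R^d$ maps features $X$ to a code $Y=t(X)$. The released representation is $Z=Y+\sigma G$, where $G\sim\N(0,I_d)$ is independent of the data. The information between $X$ and $Z$ depends only on the law $P$ of $Y$. The same is true within each sensitive group, with $P$ the conditional law.

Let $\phi_\sigma$ be the density of $\sigma G$, let $\phi=\phi_1$, and let $p=P*\phi_\sigma$ be the density of $Z$. Then
\begin{equation}\label{eq:def}
1+\Ic(P,\sigma)=\iint\frac{\phi_\sigma(z-y)^2}{p(z)}\,dz\,P(dy).
\end{equation}
We write $I_{Sh}(P,\sigma)$ for the Shannon information in nats and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

\begin{defn}{\bf Capacities.}
For a bounded Borel set $T\subset\R^d$, let
\[
\Cc(T,\sigma)=\sup_{P(T)=1}\Ic(P,\sigma),\qquad C_{Sh}(T,\sigma)=\sup_{P(T)=1}I_{Sh}(P,\sigma).
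\]
For the closed centered ball $B_d(R)$ of radius $R$, let $C(d,R)=\Cc(B_d(R),1)$.
\end{defn}

Both capacities depend only on $T/\sigma$. Every law on a ball is the law of the codes of some encoder on $[0,1]^d$: rescale the inscribed ball and project the rest of the cube onto it. So $C(d,R)$ is the best distribution-free bound on $\Ic$ in terms of $d$ and $\|t\|_\infty/\sigma$.

\subsection{Upper Bound}

We first replace the amplitude constraint by a Gaussian weight on the codes. The resulting problem can be solved exactly. For $0<\lambda\le1$, put
\[
\kappa_\lambda=\frac{1+2\lambda}{\lambda(4-\lambda)}.
\]

\begin{thm}\label{th:gauss}
Let $0<\lambda\le1$. For every probability measure $P$ on $\R^d$, with $p=P*\phi$,
\begin{equation}\label{eq:gauss}
\iint e^{-\lambda|y|^2}\,\frac{\phi(z-y)^2}{p(z)}\,dz\,P(dy)\le\kappa_\lambda^{d/2}.
\end{equation}
Equality holds for $P=\N\big(0,\frac{1-\lambda}{3\lambda}I_d\big)$.
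\end{thm}

No tail condition is needed, so the theorem also covers inputs with $\Ic=\infty$. On $B_d(R)$ the weight is at least $e^{-\lambda R^2}$. Since $\kappa_1=1$, we obtain \eqref{eq:claim} in a stronger form.

\begin{corollary}\label{cor:upper}
For all $d\ge1$ and $R>0$,
\[
1+C(d,R)\le M(d,R)\triangleq\min_{0<\lambda\le1}e^{\lambda R^2}\kappa_\lambda^{d/2}\le e^{R^2}.
\]
\end{corollary}

The gain over \eqref{eq:claim} can be large. For $d=R=10$, the choice $\lambda=0.045$ gives $M(d,R)<e^{14}$, in place of $e^{100}$.

\subsection{Matching Lower Bound}

The function $\log\kappa_\lambda$ is strictly convex on $(0,1]$, because its second derivative is $\lambda^{-2}+(4-\lambda)^{-2}-(\lambda+\frac12)^{-2}>0$. Hence
\begin{equation}\label{eq:V}
V_\lambda\triangleq-\frac12\,\frac{\partial}{\partial\lambda}\log\kappa_\lambda=\frac{(1-\lambda)(2+\lambda)}{\lambda(4-\lambda)(1+2\lambda)}
\end{equation}
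decreases from $\infty$ to $0$. The minimum defining $M(d,R)$ is attained at the unique solution of $V_\lambda=R^2/d$.

\begin{thm}\label{th:ball}
Let $d\ge1$ and $R>0$, and let $\lambda\in(0,1)$ solve $V_\lambda=R^2/d$. Then
\begin{equation}\label{eq:ball}
1+C(d,R)\asymp\Big(\sqrt\lambda+\frac1{\sqrt d}\Big)M(d,R).
\end{equation}
Moreover, if $d\to\infty$ and $R^2/d\to0$, then $(1+C(d,R))/M(d,R)\to1$.
\end{thm}

Corollary \ref{cor:upper} is therefore sharp up to a constant whenever $d$ or $R^2/d$ is bounded. By the identity of \cite{GGNP} recalled above, Theorem \ref{th:ball} also gives the worst-case constant in the $\chi^2$ convergence of smoothed empirical measures on a ball. For the bound \eqref{eq:claim}, it has the following consequence.

\begin{corollary}\label{cor:threshold}
For $R^2\le d$,
\[
\log M(d,R)=R^2-\frac{3R^4}{2d}+O\Big(\frac{R^6}{d^2}\Big).
\]
For any sequence $R=R_d$ with $d\to\infty$, the ratio $(1+C(d,R))/e^{R^2}$ tends to $1$ if and only if $R^4/d\to0$. In particular, $\sup_dC(d,R)=e^{R^2}-1$ for every $R$.
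\end{corollary}

At small noise, the same method gives the exact constant for any compact range.

\begin{thm}\label{th:volume}
Let $T\subset\R^d$ be compact and nonempty. Then $(4\pi\sigma^2)^{d/2}\,(1+\Cc(T,\sigma))$ is at least $\vol(T)$ for all $\sigma>0$, and it tends to $\vol(T)$ as $\sigma\to0$.
\end{thm}

\subsection{$\chi^2$ versus Shannon Capacity}

For a single input law, Shannon information does not control $\chi^2$ information, even over an AWGN channel. There are subgaussian inputs with $\Ic=\infty$ \cite{GGNP}, and their Shannon information is finite at every noise level. A distribution-free guarantee, however, concerns the worst input, and the two worst cases are comparable.

\begin{thm}\label{th:shannon}
For every $d$, every nonempty bounded Borel set $T\subset\R^d$ and every $\sigma>0$,
\begin{equation}\label{eq:shannon}
C_{Sh}(T,\sigma)\le\log\big(1+\Cc(T,\sigma)\big)\le C_{Sh}\big(T,\sigma/\sqrt2\big).
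\end{equation}
Both noise levels are optimal. For each $c<1$, the left inequality fails for some $T$ if its left side is replaced by $C_{Sh}(T,c\sigma)$. For each $c>1/\sqrt2$, the right inequality fails for some $T$ if its right side is replaced by $C_{Sh}(T,c\sigma)$.
\end{thm}

\textbf{Examples:} Any bound on Shannon capacity now yields a bound on $\chi^2$ information.
\begin{itemize}
\item Suppose that $T$ has diameter $D$. Then $I_{Sh}(P,\tau)\le E|Y-EY|^2/(2\tau^2)\le D^2/(4\tau^2)$, so
\[
1+\Cc(T,\sigma)\le e^{D^2/(2\sigma^2)}.
\]
This halves the exponent in \cite{GGNP}. One-hot codes attain it as $d\to\infty$ (Section \ref{sec:pfcert}).
\item Suppose that each coordinate of the code lies in $[-A,A]$. Shannon capacity is additive, so $\log(1+\Ic)\le d\,C_{Sh}([-A,A],\sigma/\sqrt2)$, however the coordinates depend on each other.
\end{itemize}

\section{Consequences for Smoothed Certificates}

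Fix the encoder and rescale so that $\sigma=1$. Let $P_0$ and $P_1$ be the laws of the codes in the two sensitive groups, and let $p_s=P_s*\phi$. The largest demographic disparity of any downstream classifier is $\Delta^*=\frac12\|p_0-p_1\|_1$.

Given $n$ independent codes from each group, let $\hat p_s$ be the empirical law of group $s$ convolved with $\phi$. The plug-in estimate of \cite[Theorem 3.2]{GR} is $\hat\Delta=\frac12\|\hat p_0-\hat p_1\|_1$. Its worst-case error over a range $T$ is
\[
\mathcal E_n(T)=\sup_{P_0(T)=P_1(T)=1}E|\hat\Delta-\Delta^*|.
\]

\begin{thm}\label{th:cert}
\begin{enumerate}
\item[(a)] For every Borel set $T\subset B_d(R)$ and every $n$,
\[
n\,\mathcal E_n(T)^2\le\Cc(T,1)\le e^{C_{Sh}(T,1/\sqrt2)}-1\le e^{R^2}-1 .
\]
\item[(b)] For the one-hot codes $T_d=\{Re_1,\dots,Re_d\}$,
\[
\liminf_{d\to\infty}\,\liminf_{n\to\infty}\;n\,\mathcal E_n(T_d)^2\ge\frac{e^{R^2}-1}{\pi}.
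\]
\item[(c)] With $\lambda$ as in Theorem \ref{th:ball}, for every $n$,
\[
n\,\mathcal E_n(B_d(R))^2\lesssim\frac1{\sqrt\lambda}\Big(1-\frac{\lambda(1-\lambda)^2}{4(1+2\lambda)}\Big)^{d/2}\big(1+C(d,R)\big).
\]
\end{enumerate}
\end{thm}

The first inequality in (a) is the argument of \cite{GGNP,GR}. The outer bound $n\mathcal E_n^2\le e^{R^2}-1$ also has a direct proof that avoids $\Ic$, which we point out in the appendix. Part (b) shows that no dimension-free bound on the plug-in error improves on it by more than an absolute constant.

Part (c) uses the lower bound of Theorem \ref{th:ball}. When $R^2/d$ is fixed, so is $\lambda$. Then even the exact worst-case $\chi^2$ information overstates the sample size that the plug-in certificate needs, by a factor exponential in $d$.

\section{Conclusion}

We determined how much $\chi^2$ information a bounded encoder can pass through an AWGN channel. The bound stated in \cite{GR} is correct and has the best dimension-free exponent. It can be improved once the dimension is of order $R^4$ or smaller, and Theorem \ref{th:ball} gives the whole improvement up to a constant.

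We did not identify the input that exactly maximizes $\Ic$ on a ball. Our bounds on certificates also take the encoder to be fixed before the sample is drawn.

\section{Appendix - Proofs of Results}

We use two Gaussian integrals, both obtained by completing the square. For $\xi\sim\N(b,\omega^2I_d)$, $c\in\R^d$ and $\beta\ge0$,
\begin{equation}\label{eq:G1}
E\,e^{\langle c,\xi\rangle-\beta|\xi|^2}=(1+2\beta\omega^2)^{-d/2}\exp\Big(\frac{\langle c,b\rangle-\beta|b|^2+\omega^2|c|^2/2}{1+2\beta\omega^2}\Big).
\end{equation}
For $v\ge0$,
\begin{equation}\label{eq:G2}
\int\frac{\phi(z-y)^2}{\phi_{\sqrt{1+v}}(z)}\,dz=\Big(\frac{(1+v)^2}{1+2v}\Big)^{d/2}e^{|y|^2/(1+2v)}.
\end{equation}

\subsection{Proof of Theorem \ref{th:gauss}}

The idea is to write the output density in the denominator of \eqref{eq:gauss} as a positive semidefinite Markov operator applied to the numerator. The following lemma controls such ratios.

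\begin{lem}\label{lem:schur}
Let $m$ be a locally finite measure on $\R^d$, and let $Uf(z)=\int k(z,z')f(z')\,m(dz')$ with $k$ symmetric and nonnegative. Suppose that $U1=1$ and that $\langle f,Uf\rangle_m\ge0$ for all $f\in L^2(m)$. Let $h:\R^d\to[0,\infty)$ satisfy $0<Uh<\infty$. Then, for every bounded nonnegative $g\in L^2(m)$,
\[
\int(Ug)^2\,\frac h{Uh}\,dm\le\langle g,Ug\rangle_m .
\]
\end{lem}

\begin{proof}
Let $E_N=\{z:|z|\le N,\ h(z)\le N,\ Uh(z)\ge1/N\}$ and $u=\mathbf 1_{E_N}\,Ug/Uh$. The function $uh$ is bounded and has bounded support. Therefore
\[
A_N\triangleq\int_{E_N}(Ug)^2\frac h{Uh}\,dm=\langle uh,Ug\rangle_m=\int u^2\,h\,Uh\,dm
\]
is finite. By $u(z)u(z')\le\frac12(u(z)^2+u(z')^2)$ and the symmetry of $k$,
\[
\langle uh,U(uh)\rangle_m\le\iint u(z)^2h(z)h(z')k(z,z')\,m(dz')\,m(dz)=A_N .
\]
The Cauchy--Schwarz inequality for the form $\langle\cdot,U\cdot\rangle_m$ now gives $A_N^2\le A_N\langle g,Ug\rangle_m$. Let $N\to\infty$.
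\end{proof}

Fix $\lambda\in(0,1]$ and set
\[
a=1+2\lambda,\qquad r=1-\frac\lambda2,\qquad\omega^2=\frac{ar}2,\qquad\beta=\frac{1-\lambda}{ar},\qquad w=2r\kappa_\lambda .
\]
Direct substitution shows that
\begin{equation}\label{eq:ids}
w(1-r^2)=\omega^2,\qquad1+2\beta\omega^2=2r,\qquad1-\beta(2-r)=\frac{\lambda(4-\lambda)}{(2-\lambda)(1+2\lambda)}=\frac1w .
\end{equation}
Let $\gamma=\N(0,wI_d)$ and $Uf(z)=Ef(rz+\omega G)$. By the first identity, $U$ is the Ornstein--Uhlenbeck operator with correlation $r$ and stationary law $\gamma$. It has a symmetric positive kernel with respect to $\gamma$. It is positive semidefinite because it is the square of the self-adjoint operator with correlation $\sqrt r$. So Lemma \ref{lem:schur} applies with $m=\gamma$.

For a probability measure $P$, define
\begin{align}
\nu_P(dy,dz)&=\kappa_\lambda^{-d/2}\,e^{-\lambda|y|^2}\frac{\phi(z-y)^2}{p(z)}\,P(dy)\,dz,\label{eq:nu}\\
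h(z)&=e^{-\beta|z|^2}\int e^{2\langle y,z\rangle-(1+\lambda)|y|^2}P(dy).\nonumber
\end{align}

\begin{lem}\label{lem:marginal}
The functions $h$ and $Uh$ are finite and positive, and the $z$-marginal of $\nu_P$ is $(h/Uh)\,d\gamma$.
\end{lem}

\begin{proof}
Apply \eqref{eq:G1} with $b=rz$ and $c=2y$. Since $1+2\beta\omega^2=2r$ and $\omega^2/r-(1+\lambda)=-\frac12$, we get
\[
Uh(z)=(2r)^{-d/2}e^{-\beta r|z|^2/2}\int e^{\langle y,z\rangle-|y|^2/2}P(dy).
\]
The integrands in $h$ and $Uh$ are positive and bounded in $y$, which proves the first claim. The $z$-marginal of $\nu_P$ has Lebesgue density
\[
\kappa_\lambda^{-d/2}\phi(z)\,\frac{\int e^{2\langle y,z\rangle-(1+\lambda)|y|^2}P(dy)}{\int e^{\langle y,z\rangle-|y|^2/2}P(dy)}
=(4\pi r\kappa_\lambda)^{-d/2}\,e^{-(1-\beta(2-r))|z|^2/2}\,\frac{h(z)}{Uh(z)} .
\]
By \eqref{eq:ids} and $w=2r\kappa_\lambda$, the factor in front of $h/Uh$ is the density of $\gamma$.
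\end{proof}

Lemma \ref{lem:schur} with $g=1$ shows that $\nu_P$ has mass at most $1$, which is \eqref{eq:gauss}.

Now let $P=\N(0,vI_d)$ with $v=(1-\lambda)/(3\lambda)$. By \eqref{eq:G1}, the integral in the definition of $h$ is proportional to $\exp\big(2v|z|^2/(1+2(1+\lambda)v)\big)$. Also
\[
\frac{2v}{1+2(1+\lambda)v}=\frac{2(1-\lambda)}{(2-\lambda)(1+2\lambda)}=\beta .
\]
So $h$ is constant, $Uh=h$, and $\nu_P$ has mass exactly $1$. \qed

\subsection{Proof of Theorem \ref{th:ball}}

Write $V=V_\lambda=R^2/d$ and $M=M(d,R)=e^{\lambda R^2}\kappa_\lambda^{d/2}$. From \eqref{eq:V},
\begin{equation}\label{eq:lV}
\lambda V\le\tfrac12\quad\text{for all }\lambda,\qquad\qquad\lambda V\ge\tfrac18\quad\text{for }\lambda\le\tfrac12 .
\end{equation}

Let $f_k$ be the density of the norm of a standard Gaussian vector in $\R^k$. Its mode is $\sqrt{k-1}$. By Stirling's formula, $f_k(\sqrt k+x)\to\pi^{-1/2}e^{-x^2}$ uniformly for bounded $x$. Hence, with $b_d=\sup_{k\ge d}\|f_k\|_\infty$,
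\begin{equation}\label{eq:chi}
b_d\asymp1,\qquad f_d\asymp1\ \text{ on }\big[\sqrt{d-1/2},\sqrt d\,\big],\qquad\lim_{d\to\infty}f_d(\sqrt d)/b_d=1 .
\end{equation}
A noncentral $\chi^2$ law with $d$ degrees of freedom is a Poisson mixture of central ones with $d+2j$ degrees of freedom. Therefore the norm of a Gaussian vector in $\R^d$ with covariance $\tau^2I_d$ has density at most $b_d/\tau$, whatever its mean.

\medskip\noindent\textbf{Lower bound.}
Let $P_*=\N(0,vI_d)$ with $v=(1-\lambda)/(3\lambda)$, let $p_*=P_**\phi$, and let $\nu_*=\nu_{P_*}$. By Theorem \ref{th:gauss}, $\nu_*$ is a probability measure. By \eqref{eq:G2}, its $y$-marginal is a centered isotropic Gaussian with inverse variance
\[
2\lambda+\frac1v-\frac2{1+2v}=2\lambda+\frac{9\lambda^2}{(1-\lambda)(2+\lambda)}=\frac1V .
\]
The posterior law of the code under $P_*$ is $P_*(\cdot\mid z)=\N\big(\frac v{1+v}z,\frac v{1+v}I_d\big)$.

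Take a set $A\subset B_d(R)$ of positive volume and use $P_*$ conditioned on $A$ as the input. The output density is $p_*(z)P_*(A\mid z)/P_*(A)$. The factors $P_*(A)$ cancel in \eqref{eq:def}, and so
\begin{equation}\label{eq:cond}
1+C(d,R)\ge\kappa_\lambda^{d/2}\int\frac{\mathbf 1_A(y)\,e^{\lambda|y|^2}}{P_*(A\mid z)}\,\nu_*(dy,dz).
\end{equation}

First take the thin shell $A=\{R-\eta\le|y|\le R\}$. For every $z$ we have $P_*(A\mid z)\le\eta\,b_d\sqrt{(1+v)/v}$. As $\eta\to0$, we have $\nu_*(y\in A)/\eta\to f_d(\sqrt d)/\sqrt V$. Thus
\begin{equation}\label{eq:thin}
\frac{1+C(d,R)}{M}\ge\frac{f_d(\sqrt d)}{b_d}\sqrt{\frac v{(1+v)V}}=\frac{f_d(\sqrt d)}{b_d}\sqrt{\frac{\lambda(4-\lambda)}{2+\lambda}}\gtrsim\sqrt\lambda .
\end{equation}
If $d\to\infty$ and $R^2/d\to0$, then $\lambda\to1$, and the explicit bound in \eqref{eq:thin} tends to $1$. Together with Corollary \ref{cor:upper}, this proves the last claim of the theorem.

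Next take $A=\{R^2-V/2\le|y|^2\le R^2\}$ and use $P_*(A\mid z)\le1$. By \eqref{eq:lV}, $e^{\lambda|y|^2}\ge e^{\lambda R^2-1/4}$ on $A$. By \eqref{eq:chi},
\[
\nu_*(y\in A)=\int_{\sqrt{d-1/2}}^{\sqrt d}f_d\gtrsim d^{-1/2}.
\]
So \eqref{eq:cond} gives $1+C(d,R)\gtrsim M/\sqrt d$. With \eqref{eq:thin}, this is the lower bound in \eqref{eq:ball}.

\medskip\noindent\textbf{Upper bound.}
We need a local version of Theorem \ref{th:gauss}.

\begin{lem}\label{lem:local}
For every probability measure $P$ and every interval $J$ of length at most $2$, we have $\nu_P(|z|\in J)\lesssim\sqrt\lambda$.
\end{lem}

\begin{proof}
The mean $E|rz+\omega G|$ is a $1$-Lipschitz function of $|z|$. For $|z|\in J$, it therefore lies in an interval $J'$ of length at most $2$. Extend $J'$ by $2$ on each side to obtain $J''$, and let $g(z)=\mathbf 1\{|z|\in J''\}$.

By the Gaussian Poincar\'e inequality, $\operatorname{Var}|rz+\omega G|\le\omega^2\le1$. Chebyshev's inequality then gives $Ug(z)\ge3/4$ whenever $|z|\in J$. By Lemmas \ref{lem:schur} and \ref{lem:marginal},
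\[
\tfrac9{16}\,\nu_P(|z|\in J)\le\langle g,Ug\rangle_\gamma\le\gamma(|z|\in J'')\le6\,b_d/\sqrt w .
\]
Finally, $1/w\le2\lambda$ by \eqref{eq:ids}.
\end{proof}

A scaling argument now ties $|z|$ to $|y|$. Let $W(y,z)=|z|^2-a|y|^2-d$.

\begin{lem}\label{lem:scale}
Suppose that $R^2\ge4d$ and that $P$ is supported on $B_d(R)$. For every interval $J$ of length $1$,
\[
\int_{|z|\in J}e^{|W|/(2R)}\,d\nu_P\lesssim\sqrt\lambda .
\]
\end{lem}

\begin{proof}
Let $Q(dy)=e^{-|y|^2/2}P(dy)$. The posterior law of the code is the probability measure $Q_z(dy)\propto e^{\langle y,z\rangle}Q(dy)$, and
\[
\nu_P(dy,dz)=(2\pi\kappa_\lambda)^{-d/2}\exp\big(\langle y,z\rangle-\tfrac a2|y|^2-\tfrac12|z|^2\big)\,Q_z(dy)\,dz .
\]
Let $\epsilon=\pm1/R$ and $\tau=1/(1-\epsilon)$, so that $|\epsilon|\le\frac12$ and $\frac23\le\tau\le2$. Let $Q'$ be the image of $Q$ under $y\mapsto\sqrt\tau\,y$. Since $Q'$ has bounded support, it is proportional to $e^{-|y|^2/2}P'(dy)$ for some probability measure $P'$.

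The substitution $y'=\sqrt\tau\,y$, $z'=z/\sqrt\tau$ preserves $\langle y,z\rangle$ and carries $Q_z$ to $Q'_{z'}$. Hence
\begin{equation}\label{eq:scale}
\nu_{P'}\big(|z'|\in J/\sqrt\tau\big)=\int_{|z|\in J}\exp\Big(\frac\epsilon2|z|^2-\frac{a(\tau-1)}2|y|^2+\frac d2\log(1-\epsilon)\Big)\,d\nu_P .
\end{equation}
We have $\tau-1=\epsilon+\tau\epsilon^2$ and $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$. Also $a\le3$, $\epsilon^2|y|^2\le1$ and $\epsilon^2d\le1$. So the exponent in \eqref{eq:scale} is at least $\epsilon W/2-4$. The left side of \eqref{eq:scale} is $\lesssim\sqrt\lambda$ by Lemma \ref{lem:local}. Add the bounds for the two signs of $\epsilon$.
\end{proof}

If $\lambda\ge1/32$, the upper bound in \eqref{eq:ball} follows from Corollary \ref{cor:upper}. Suppose that $\lambda<1/32$. By \eqref{eq:lV}, $\lambda R^2\ge d/8$, and so $R^2\ge4d$.

Let $P$ be supported on $B_d(R)$. Put $\zeta=\sqrt{aR^2+d}$, so that $\zeta\ge R$, and put $\delta=\min(\lambda R/3,1/2)$. For $|y|\le R$,
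\[
R\,\big||z|-\zeta\big|\le\big||z|^2-\zeta^2\big|\le|W|+3(R^2-|y|^2).
\]
Multiplying by $\delta/R$ gives $\delta\big||z|-\zeta\big|\le|W|/(2R)+\lambda(R^2-|y|^2)$. Therefore
\[
\frac{1+\Ic(P,1)}M=\int e^{-\lambda(R^2-|y|^2)}\,d\nu_P\le\int e^{-\delta||z|-\zeta|}\,e^{|W|/(2R)}\,d\nu_P .
\]
Split the values of $|z|-\zeta$ into unit intervals and apply Lemma \ref{lem:scale} to each. The last integral is at most a constant times
\[
\sqrt\lambda\sum_{j\ge0}e^{-\delta j}\lesssim\frac{\sqrt\lambda}\delta\le2\sqrt\lambda+\frac3{\sqrt{\lambda R^2}}\lesssim\sqrt\lambda+\frac1{\sqrt d}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

Write $R^2-\log M(d,R)=d\,\psi(R^2/d)$, where
\[
\psi(V)=\max_{0<\lambda\le1}\big\{(1-\lambda)V-\tfrac12\log\kappa_\lambda\big\}.
\]
Near $\lambda=1$ we have $\frac12\log\kappa_\lambda=(1-\lambda)^2/6+O((1-\lambda)^3)$. By \eqref{eq:V}, the maximizer satisfies $1-\lambda=3V+O(V^2)$. So $\psi(V)=\frac32V^2+O(V^3)$, which is the stated expansion.

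If $R^4/d\to0$, then $R^2/d\to0$ and $M(d,R)/e^{R^2}\to1$. Theorem \ref{th:ball} then shows that $(1+C(d,R))/e^{R^2}\to1$.

Conversely, $\psi$ is convex with $\psi(0)=0$, so the expansion implies $\psi(V)\gtrsim\min(V^2,V)$. If the ratio tends to $1$, Corollary \ref{cor:upper} forces $d\,\psi(R^2/d)\to0$. Hence $\min(R^4/d,R^2)\to0$, and so $R^4/d\to0$. \qed

\subsection{Proof of Theorem \ref{th:volume}}

Let $U$ be convolution with $\phi_{\sigma/\sqrt2}$. It satisfies the assumptions of Lemma \ref{lem:schur} for Lebesgue measure. For $P$ supported on $T$, let $h=P*\phi_{\sigma/\sqrt2}$. Then $p=Uh$. Since $\phi_\sigma^2=(4\pi\sigma^2)^{-d/2}\phi_{\sigma/\sqrt2}$,
\[
(4\pi\sigma^2)^{d/2}\big(1+\Ic(P,\sigma)\big)=\int\frac h{Uh}\,dz .
\]
If $\vol(T)>0$ and $P$ is uniform on $T$, then $Uh\le1/\vol(T)$ and $\int h=1$. This proves the lower bound.

For the upper bound, let $T_\epsilon$ be the closed $\epsilon$-neighborhood of $T$, and let $g=\mathbf 1_{T_{2\epsilon}}$. On $T_\epsilon$ we have $Ug\ge\Pr(\sigma|G|\le\sqrt2\,\epsilon)$, which tends to $1$ as $\sigma\to0$. Lemma \ref{lem:schur} gives, uniformly in $P$,
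\[
\int_{T_\epsilon}\frac h{Uh}\,dz\le(1+o(1))\vol(T_{2\epsilon}).
\]
Outside $T_\epsilon$, we use
\[
\frac{h(z)}{Uh(z)}\le\sup_{y\in T}\frac{\phi_{\sigma/\sqrt2}(z-y)}{\phi_\sigma(z-y)}=2^{d/2}e^{-\operatorname{dist}(z,T)^2/(2\sigma^2)} .
\]
The integral of this bound over the complement of $T_\epsilon$ tends to $0$ by dominated convergence. Since $T$ is compact, $\vol(T_{2\epsilon})\to\vol(T)$ as $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{th:shannon}}

The left inequality is Jensen's inequality, $I_{Sh}\le\log(1+\Ic)$.

For the right inequality we use Borell's theorem \cite{Bor}. Let $N_\rho f(\xi)=Ef(\rho\xi+\sqrt{1-\rho^2}\,G)$. For positive $f$, let $\|f\|_\alpha=(Ef(G)^\alpha)^{1/\alpha}$, with $\|f\|_0=\exp E\log f(G)$. The theorem states that
\[
\|N_\rho f\|_{\alpha'}\ge\|f\|_\alpha\qquad\text{whenever }\alpha'\le\alpha<1\text{ and }0\le\rho\le\sqrt{\tfrac{1-\alpha}{1-\alpha'}} .
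\]
We take $\alpha=0$, $\alpha'=-1$ and $\rho=1/\sqrt2$.

Fix $P$ supported on $T$ and a point $y\in T$. For $\tau>0$, let $p_\tau=P*\phi_\tau$ and
\[
L_\tau(\xi)=\frac{p_\tau(y+\tau\xi)}{\phi_\tau(\tau\xi)}=\int\exp\Big(\frac{\langle\xi,y'-y\rangle}\tau-\frac{|y'-y|^2}{2\tau^2}\Big)P(dy').
\]
Since $T$ is bounded, $|\log L_\tau|$ grows at most linearly, and all the norms above are finite. By \eqref{eq:G1}, $N_\rho L_\tau=L_{\tau/\rho}$. With $\tau=\sigma/\sqrt2$, Borell's theorem gives
\begin{equation}\label{eq:pointwise}
\int\frac{\phi_\sigma(z-y)^2}{p_\sigma(z)}\,dz=E\frac1{L_\sigma(G)}\le e^{-E\log L_\tau(G)}=e^{\ell(y)},
\end{equation}
where $\ell(y)=KL\big(\N(y,\tau^2I_d)\,\|\,p_\tau\big)$ is bounded on $T$.

Let $H=\int e^\ell\,dP$. Integrating \eqref{eq:pointwise} shows that $1+\Ic(P,\sigma)\le H$. The law $P'=e^\ell P/H$ is supported on $T$; it is the Blahut--Arimoto update of $P$. By the data processing inequality,
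\[
I_{Sh}(P',\tau)=\int\ell\,dP'-KL(P'*\phi_\tau\,\|\,P*\phi_\tau)\ge\int\ell\,dP'-KL(P'\|P)=\log H .
\]
This proves \eqref{eq:shannon}.

To prove optimality, set $\sigma=1$. We have $C_{Sh}(B_d(R),c)\le R^2/(2c^2)$ in every dimension. By Corollary \ref{cor:threshold}, $\log(1+C(d,R))\to R^2$ as $d\to\infty$. So the right inequality fails at noise level $c>1/\sqrt2$ when $d$ is large.

For the left inequality, take $T=\{-A,A\}\subset\R$ and let $\Psi$ be the standard normal tail function. For every $P$ on $T$,
\[
1+\Ic(P,1)\le\int\max_{y\in T}\phi(z-y)\,dz=2(1-\Psi(A)).
\]
Thus $\log(1+\Cc(T,1))\le\log2-\Psi(A)$. On the other hand, a uniform input with sign decoding gives $C_{Sh}(T,c)\ge\log2-H_b(\Psi(A/c))$, where $H_b$ is the binary entropy. As $A\to\infty$,
\[
H_b(\Psi(A/c))=e^{-(1+o(1))A^2/(2c^2)},\qquad\Psi(A)=e^{-(1+o(1))A^2/2}.
\]
For $c<1$ and large $A$, it follows that $C_{Sh}(T,c)>\log(1+\Cc(T,1))$. \qed

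\subsection{Proof of Theorem \ref{th:cert}}\label{sec:pfcert}

For a law $P$ of the codes, let $q(z)=\int\phi(z-y)^2P(dy)$. The smoothed empirical density $\hat p(z)$ has mean $p(z)$ and variance $(q(z)-p(z)^2)/n$. For any positive probability density $\varrho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ref}
n\big(E\|\hat p-p\|_1\big)^2\le\Big(\int\sqrt{q-p^2}\Big)^2\le\int\frac{q-p^2}\varrho\le\int\frac q\varrho-1 .
\end{equation}
By the triangle inequality, $|\hat\Delta-\Delta^*|\le\frac12\|\hat p_0-p_0\|_1+\frac12\|\hat p_1-p_1\|_1$. So any bound on \eqref{eq:ref} that is uniform over $P$ on $T$ also bounds $n\,\mathcal E_n(T)^2$.

\medskip\noindent\textbf{Part (a).} With $\varrho=p$, the right side of \eqref{eq:ref} is $\Ic(P,1)$. Then apply Theorem \ref{th:shannon} and the bound $C_{Sh}(T,1/\sqrt2)\le R^2$. The choice $\varrho=\phi$ gives the outer bound $e^{R^2}-1$ directly.

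\medskip\noindent\textbf{Part (b).} Let $P_0=P_1=P$ be uniform on $T_d$, so that $\Delta^*=0$. For each $z$, the variable $\sqrt n\,(\hat p_0(z)-\hat p_1(z))$ converges in law to $\N(0,2(q(z)-p(z)^2))$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\sqrt n\,E\hat\Delta\ge\frac1{\sqrt\pi}\int\sqrt{q-p^2}=\frac1{\sqrt\pi}\,E\sqrt{S_2-S_1^2},
\qquad S_j=\frac1d\sum_{i=1}^de^{j(RG_i-R^2/2)} .
\]
As $d\to\infty$, the law of large numbers gives $S_1\to1$ and $S_2\to e^{R^2}$ almost surely. A second application of Fatou's lemma proves (b).

For the same input, $1+\Ic(P,1)=E[S_2/S_1]$. This tends to $e^{R^2}$ by Fatou's lemma and Corollary \ref{cor:upper}. Since $T_d$ has diameter $\sqrt2R$, the diameter bound stated after Theorem \ref{th:shannon} is sharp.

\medskip\noindent\textbf{Part (c).} Take $\varrho=\phi_{\sqrt{1+v}}$ with $v=(1-\lambda)/(2\lambda)$. By \eqref{eq:G2}, for every $P$ on $B_d(R)$,
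\[
\int\frac q\varrho\le\sup_{|y|\le R}\int\frac{\phi(z-y)^2}{\varrho(z)}\,dz=e^{\lambda R^2}\Big(\frac{(1+\lambda)^2}{4\lambda}\Big)^{d/2}=M(d,R)\Big(1-\frac{\lambda(1-\lambda)^2}{4(1+2\lambda)}\Big)^{d/2}.
\]
By \eqref{eq:thin}, $M(d,R)\lesssim(1+C(d,R))/\sqrt\lambda$, which proves (c). The same display shows that, for fixed $R^2/d$, the $\chi^2$ radius $\inf_\varrho\sup_{|y|\le R}\chi^2(\N(y,I_d)\,\|\,\varrho)$ is exponentially smaller than $C(d,R)$. \qed

\end{document}
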